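# Learning Minimum-Size BDDs: A Smaller Exponent for Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary decision diagram (BDD) classifies examples by routing them through an acyclic network of threshold tests. The best known bound for finding a BDD with at most $s$ inner nodes that classifies $n$ examples without error is $\mathcal O((6s^2\delta D)^s\cdot sn)$ [Komusiewicz et al., ICML 2025]. Here $D$ is the domain size and $\delta$ is the largest Hamming distance between two examples. We lower the exponent of $D$ from $s$ to $(1-1/\delta)s$. For $\delta\ge2$, our deterministic polynomial-space algorithm takes $\mathcal O(s^3\delta D^{1-1/\delta}\log^3D)^s\cdot n$ time after sorting the data. This is the better bound once $D^{1/\delta}$ exceeds a constant times $s\log^3D$, and thus for all fixed $s$ and $\delta$ on sufficiently large domains. The algorithm rests on a coding lemma: in some optimal BDD, a $1/\delta$ fraction of the threshold bits can be read off the data. We extend the result to ordered BDDs and to BDDs with few errors, and we show that the exponent in the coding lemma is optimal for every $\delta\geq 2$.

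## 1. Introduction

BDDs generalize decision trees by letting different branches share their continuation. They can therefore be much smaller, which makes them attractive as interpretable classifiers. Finding a smallest BDD for given data is NP-hard. Exact approaches include SAT encodings for ordered BDDs (Cabodi et al., 2024) and parameterized algorithms (Ordyniak et al., 2024; Komusiewicz et al., 2025).

The best known running-time guarantee comes from the witness paradigm, which was developed for decision trees and their ensembles (Komusiewicz et al., 2023; Staus et al., 2025). It repeatedly picks a misclassified, or *dirty*, example and branches over all ways to add a node that reroutes it. Komusiewicz et al. (2025, Theorem 3.3) carried this over to BDDs and obtained the running time $\mathcal O((6s^2\delta D)^s\cdot sn)$.

The factor $D^s$ arises from trying every threshold at every node. On numerical data, $D$ can be as large as $n$, and this factor then dominates. For decision trees it can be avoided altogether (Eiben et al., 2023). For BDDs, we are not aware of an earlier algorithm that saves a constant fraction of this exponent for every fixed $\delta$ when the number of dimensions is unbounded. We give one.

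**Problem statements.** We study the following problem.

> BOUNDED-SIZE BDD (BSBDD)
> *Instance:* Examples $E\subseteq\mathbb R^d$, class labels $\lambda$, and an integer $s$.
> *Task:* Compute a BDD with at most $s$ inner nodes that classifies all examples correctly, or report that none exists.

In ERROR BSBDD, up to $t$ examples may be misclassified. In BOUNDED-SIZE OBDD, all paths must respect one common order of the cuts, which the algorithm may choose.

**Methods.** We show that some optimal BDD has a short description that can be decoded with the help of the data, and we try all descriptions. This plan is taken from the Satisfiability Coding Lemma of Paturi et al. (1999), in which critical clauses force a $1/k$ fraction of the variables of an isolated solution of a $k$-CNF formula. Known extensions to larger domains (Li et al., 2008; Scheder, 2010) treat arbitrary constraints, where a critical constraint excludes a single value. Since thresholds are ordered, a critical example can determine a whole threshold.

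We also borrow the use of dirty examples to find relevant dimensions (Komusiewicz et al., 2023; 2025; Ordyniak et al., 2024) and the idea of pushing thresholds to extreme positions (Ordyniak & Szeider, 2021).

The main obstacle is that these ingredients work against each other. Finding the next dimension requires a dirty example, and recognizing one requires information about the earlier thresholds. The critical examples of those thresholds, however, may involve dimensions that have not been found yet. Our contribution is to reveal thresholds bit by bit, so that the search for a dirty example itself yields a $1/\delta$ fraction of the bits it needs.

**Results.** For $\delta\ge 2$, we solve BSBDD in time
$$\mathcal O\Big(\big(c\,s^3\,\delta\,D^{1-1/\delta}\log^3D\big)^s\cdot n+dn\log n\Big),$$
where $c$ is an absolute constant (Theorem 3.2). For fixed $s$ and $\delta$ and for $D=\Theta(n)$, the time after sorting drops from $\mathcal O(n^{s+1})$ to $n^{s+1-s/\delta}$ times a polylogarithmic factor. For $\delta=2$, the exponent of $D$ is halved. The price is a factor $\mathcal O(s\log^3D)$ in the base, so there is no gain for small domains such as Boolean data.

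The algorithm extends to OBDDs and, with an extra factor $(t+1)^{\mathcal O(s)}$, to ERROR BSBDD (Section 3.2). It can also list all BDDs of size at most $s$ that are *tight*, a form of local optimality. There can be $((D-1)/s)^{(1-1/\delta)s}$ tight BDDs of minimum size (Theorem 4.1), so our exponent is optimal for this listing task.

We claim no lower bound for finding a single BDD. The natural basis for one, the Hyperclique Hypothesis, was recently refuted (Alman et al., 2026; Chan et al., 2026; Fischer, 2026). All our results are unconditional.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$. Logarithms are binary, and running times refer to a word RAM. A *data set* consists of a set $E\subseteq\mathbb R^d$ of $n$ *examples* and a surjective labeling $\lambda\colon E\to\Sigma$. We fix an arbitrary order on $E$. Each dimension contains at most $D$ distinct values, and any two examples differ in at most $\delta$ dimensions. We use $\delta$ only as an upper bound and assume $\delta\ge2$.

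A *cut* separates two consecutive values of one dimension. A *BDD* is a rooted acyclic digraph with one *leaf* per class. Each other vertex is a *split vertex*, which has a cut and one outgoing arc for each side of the cut. An example receives the class of the leaf that it reaches from the root. The *size* of a BDD is its number of split vertices. A BDD is *perfect* if every example $e$ receives class $\lambda(e)$.

To *bypass* a split vertex, we delete it and redirect its incoming arcs to one of its children, which becomes the root if necessary. We permit parallel arcs and unreachable vertices, since they can be removed without increasing the size. A BDD of size $s$ has at most $s+1$ reachable leaves, so for BSBDD we may assume $2\le|\Sigma|\le s+1$. In particular, $D\ge2$.

**Features and tests.** Fix a *reference example* $e_0\in E$. Let $v_1<v_2<\cdots$ be the values in dimension $i$, and let $e_0[i]=v_a$. We replace dimension $i$ by two *features* $i^+$ and $i^-$. An example with $e[i]=v_j$ gets
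$$e[i^+]=\max(j-a,0),\qquad e[i^-]=\max(a-j,0).$$
This takes $\mathcal O(dn\log n)$ time. All values now lie in $\{0,\dots,D-1\}$, and the *support* $\operatorname{supp}(e)=\{f:e[f]>0\}$ has at most $\delta$ elements. We store each support as an array.

A *test* is a pair $x=(f_x,\theta_x)$ of a feature and an integer *threshold* with $0\le\theta_x<\max_{e\in E}e[f_x]$. Its *outcome* on $e$ is $1$ if $e[f_x]>\theta_x$ and $0$ otherwise. Tests correspond bijectively to cuts, so from now on split vertices carry tests.

**Partially known thresholds.** Let $L=\lceil\log D\rceil$. We write values and thresholds with $L$ bits, most significant bit first. For $0\le j\le L$, let $I_x(j)$ be the interval of $L$-bit integers that share their first $j$ bits with $\theta_x$.

Consider a set $A$ of *active* tests and a vector $k\in\{0,\dots,L\}^A$ of prefix lengths. The tests that are *undecided* for an example $e$ form the set
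$$U_k(e)=\big\{x\in A:\ \{e[f_x]-1,\ e[f_x]\}\subseteq I_x(k_x)\big\}.$$
If $x\in A\setminus U_k(e)$, then either $e[f_x]\le\min I_x(k_x)$ and the outcome is $0$, or $e[f_x]>\max I_x(k_x)$ and the outcome is $1$. In both cases, the first $k_x$ bits of $\theta_x$ determine the outcome. The set $U_k(e)$ can only shrink when entries of $k$ grow, and it contains no test with $k_x=L$.

## 3. Threshold-Code Algorithm

We first explain the idea. Suppose that we know the graph of a perfect BDD and some of its tests, and that we give every unknown test the outcome $0$. If an example is then misclassified, its support contains the feature of an unknown test. So there are only $\delta$ choices for the next feature. Guessing the threshold as well costs $L$ bits per test and leads to the factor $D^s$. We will instead leave some threshold bits blank and copy them from suitable examples.

### 3.1. A faster Algorithm for Large Domains

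A *code* has four parts.

- **(C1)** A *skeleton*. It consists of a number $s'\in[s]$, a root, and a $0$-child and a $1$-child for each split vertex $1,\dots,s'$, all chosen from $[s']\cup\Sigma$. It also partitions $[s']$ into *runs* of consecutive numbers, and the runs into *blocks* of consecutive runs. The vertices of a run will share a test, and the tests of a block will share a feature. We identify each run with its test and write $X$ for the ordered set of runs.
- **(C2)** For each block $x_1,\dots,x_z$, a rank $r\in[\delta]$, numbers $\ell_2,\dots,\ell_z\in[L]$, and an *instruction*. The instruction is either *direct* or a tuple $(h,x,b,a)\in[L]\times X\times\{0,1\}\times\{0,\dots,L-1\}$. We set $\ell_1=\ell_{z+1}=0$.
- **(C3)** For each $x\in X$, a number $u_x\in\{0,\dots,L\}$.
- **(C4)** A string of $\lfloor(1-1/\delta)sL\rfloor$ bits.

A code defines a *table* with one row of $L$ cells per test. The following cells are blank:

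- the first $\ell_j$ cells of row $x_j$, in each block;
- cells $a+1,\dots,a+h$ of row $x$, for each instruction $(h,x,b,a)$;
- the last $u_x$ cells of each row $x$.

The other cells are filled row by row from (C4), ignoring surplus bits. Let $\operatorname{known}(y)$ be the length of the longest prefix of row $y$ that currently has no blank cell.

**Probes.** The decoder fills blank cells with the help of the following operation. Let $A$ be the set of active tests, let $k$ be a vector of prefix lengths, and let $x\in A$ and $b\in\{0,1\}$. An example $e$ is a *candidate* for $(k,x,b)$ if

1. $U_k(e)\subseteq\{x\}$, and
2. $e$ is misclassified when $x$ is given outcome $b$, the other active tests have their outcomes on $e$, and all inactive tests are given outcome $0$.

The operation $\mathtt{Probe}(k,x,b)$ returns the candidate with the smallest value $e[f_x]$ if $b=0$, and the one with the largest value if $b=1$. Ties are broken by the order on $E$. It needs only the skeleton, the features of the active tests, and the first $k_y$ bits of $\theta_y$ for the active tests $y\ne x$.

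**Advancing pointers.** The decoder keeps a pointer $p_y\in\{0,\dots,L\}$ for each active test. For $h\in[L]$ and $x\in A$, define the vector $p^{h,x}$ by
$$p^{h,x}_y=\begin{cases}\min(L,\ p_y+h)&\text{if $y=x$ or $y$ precedes $x$,}\\ \min(L,\ p_y+h-1)&\text{otherwise.}\end{cases}$$
Listed in lexicographic order of $(h,x)$, these vectors advance the pointers in turn, one bit at a time.

---

**Algorithm 1:** $\mathtt{Decode}$

**Input:** A data set and a code with an acyclic skeleton.

1. Build the table and set $A\leftarrow\emptyset$.
2. For each block $x_1,\dots,x_z$ in order:
   - **(a)** If its instruction is *direct*, let $w$ be the first example with $U_p(w)=\emptyset$ that is misclassified when all inactive tests are given outcome $0$.
   - **(b)** If its instruction is $(h,x,b,a)$, set $q\leftarrow p^{h,x}$ and $k_y\leftarrow\min(q_y,\operatorname{known}(y))$ for all $y\in A$. Let $w\leftarrow\mathtt{Probe}(k,x,b)$. In row $x$, fill cells $a+1,\dots,a+h-1$ with the corresponding bits of $w[f_x]$, and cell $a+h$ with $1-b$. Compute $U=U_p(w)$, and then set $p_y\leftarrow q_y$ for all $y\in U$.
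   - **(c)** Let $f$ be the $r$th feature in $\operatorname{supp}(w)$. For $j=1,\dots,z$, add $x_j$ to $A$ with feature $f$ and pointer $\max(\ell_j,\ell_{j+1})$. If $j\ge2$, copy the first $\ell_j-1$ cells of row $x_{j-1}$ to row $x_j$ and put $1$ into cell $\ell_j$ of row $x_j$.
3. For each $x$ with $u_x>0$, by increasing $p_x$ with ties broken by the order on $X$: set $k_y\leftarrow\operatorname{known}(y)$ for all $y$, let $w\leftarrow\mathtt{Probe}(k,x,0)$, and write $w[f_x]-1$ into row $x$.
4. Return the skeleton with the computed features and with the rows as thresholds.

---

The decoder rejects a code if some operation is undefined or some resulting pair is not a test. Our algorithm $\mathtt{CodeBDD}$ runs $\mathtt{Decode}$ on all codes with an acyclic skeleton and returns the first perfect BDD that it obtains. If there is none, it reports that no solution exists.

**Lemma 3.1.** $\mathtt{CodeBDD}$ *returns a perfect BDD of size at most $s$ if and only if one exists.*

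We bound the running time first and prove Lemma 3.1 afterwards.

**Theorem 3.2.** *There is an absolute constant $c$ such that, for $\delta\ge2$,* BSBDD *can be solved deterministically in polynomial space and in time*
$$\mathcal O\Big(\big(c\,s^3\,\delta\,D^{1-1/\delta}\log^3D\big)^s\cdot n+dn\log n\Big).$$

*Proof.* We count the codes. Since $|\Sigma|\le s+1$, there are at most $s(2s+1)^{2s+1}3^s$ choices for (C1). A block of $z$ tests has at most $\delta(1+2sL^2)L^{z-1}\le(3\delta sL^2)^z$ choices, so there are at most $(3\delta sL^2)^s$ choices for (C2). There are at most $(L+1)^s$ choices for (C3). Since $2^L<2D$, there are at most $(2D)^{(1-1/\delta)s}$ choices for (C4). As $L\le2\log D$, the product is
$$\mathcal O\big(s^3\delta D^{1-1/\delta}\log^3D\big)^s.$$
The codes can be generated one at a time by nested counters.

For each code, $\mathtt{Decode}$ searches $E$ at most $2s$ times. A search spends $\mathcal O(s)$ time per example to determine the outcomes and to follow the skeleton. The table operations take $\mathcal O(s^2L)$ time, and $L\le n$. Checking acyclicity and perfection takes $\mathcal O(sn)$ time. Thus each code costs $\mathcal O(s^2n)$ time, and the factor $s^2$ is absorbed by $c^s$. $\square$

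**Corollary 3.3.** *For $\delta\ge2$, after $\mathcal O(dn\log n)$ preprocessing,* BSBDD *can be solved within each of the time bounds*
$$\mathcal O(s^6\delta)^s\cdot D^{(1-1/\delta)s+1}\cdot n\qquad\text{and}\qquad \mathcal O\Big(\big(s^2\delta\cdot\min\{6D,\ c\,sD^{1-1/\delta}\log^3D\}\big)^s\cdot sn\Big).$$

*Proof.* The first bound follows from $(\ln D)^{3s}\le(3s)!\cdot D$. For the second, run either $\mathtt{CodeBDD}$ or the $\mathcal O((6s^2\delta D)^s\cdot sn)$-time algorithm of Komusiewicz et al. (2025, Theorem 3.3), whichever has the smaller bound. $\square$

To prove Lemma 3.1, we identify the BDDs that we are able to encode.

**Definition 3.4.** Let $P$ be a perfect BDD and let $X$ be its set of distinct tests. We call $P$ *tight* if the following hold.

- **(T1)** For every nonempty $Z\subseteq X$, some example is misclassified when all tests in $Z$ are given outcome $0$.
- **(T2)** Every $x\in X$ has a *critical example* $c_x$. This is an example with $c_x[f_x]=\theta_x+1$ that is misclassified when $x$ is given outcome $0$.

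**Lemma 3.5.** *Every minimum-size perfect BDD satisfies (T1), and at least one of them is tight.*

*Proof.* If (T1) fails for $Z$, we bypass all vertices with a test in $Z$ towards their $0$-children and obtain a smaller perfect BDD.

Among the minimum-size perfect BDDs, choose one that maximizes the sum of the thresholds over all split vertices. Let $x\in X$. If $(f_x,\theta_x+1)$ is not a test, then every example with outcome $1$ on $x$ has value $\theta_x+1$. In this case, (T1) with $Z=\{x\}$ provides $c_x$.

Otherwise, replace $x$ by $(f_x,\theta_x+1)$ everywhere. By maximality, some example is now misclassified. The replacement affects only examples with value $\theta_x+1$ in $f_x$, and it changes their outcome to $0$. So this example is critical. $\square$

**Lemma 3.6 (Coding lemma).** *For every tight BDD $P$ of size at most $s$, there is a code on which* $\mathtt{Decode}$ *returns $P$, up to the names of the vertices.*

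*Proof.* Let $X$ be the set of tests of $P$. We describe an encoder that knows $P$. We then show that its output fits into a code and that the decoder retraces its steps.

The encoder maintains a set $A\subseteq X$ of active tests, ordered by time of activation, and a pointer $p_x$ for each $x\in A$. Initially, $A=\emptyset$. Pointers never decrease. Whenever $p_x$ moves over a bit of $\theta_x$, this bit is marked as *stored* or *omitted*. Two invariants hold throughout.

- **(I1)** If a test is active, then so are all tests of $X$ on the same feature.
- **(I2)** The intervals $I_x(p_x)$ of the active tests on any one feature are pairwise disjoint.

If $x\in U_p(e)$, then $e[f_x]\ge1$ and $e[f_x]\in I_x(p_x)$. Hence (I2) implies:
$$\text{the tests in $U_p(e)$ lie on pairwise distinct features of $\operatorname{supp}(e)$.}\tag{1}$$
In particular, $|U_p(e)|\le\delta$. We call an example *dirty* if $P$ misclassifies it when all inactive tests are given outcome $0$.

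While $A\ne X$, the encoder performs a *round*, which consists of Steps 1 and 2. Afterwards it performs Step 3.

*Step 1: Selecting a dirty example.* By (T1), a dirty example exists. If some dirty example has no undecided test under $p$, let $w$ be the first such example and record the instruction *direct*. This always happens in the first round.

Otherwise, consider the sequence that consists of $p$ followed by the vectors $p^{h,x}$ in lexicographic order. All entries of the last vector equal $L$. So there is a first vector $q=p^{h,x}$ for which some dirty example $e$ has $U_q(e)=\emptyset$. Let $q^-$ be the preceding vector. The two vectors agree outside coordinate $x$, and they differ by the choice of $q$. Therefore
$$q_x=q^-_x+1=p_x+h.$$
Let $b$ be the outcome of $x$ on $e$. Then $e$ is a candidate for $(q,x,b)$, so we may define $w=\mathtt{Probe}(q,x,b)$.

**Claim 3.7.** *The example $w$ is dirty and $x\in U_p(w)$. The first $q_x-1$ bits of $\theta_x$ are those of $w[f_x]$, and bit $q_x$ of $\theta_x$ is $1-b$.*

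*Proof of Claim.* If $b=0$, then $w[f_x]\le e[f_x]\le\min I_x(q_x)$. If $b=1$, then $w[f_x]\ge e[f_x]>\max I_x(q_x)$. In both cases, $x\notin U_q(w)$ and $x$ has outcome $b$ on $w$. Since $w$ is a candidate, it follows that $w$ is dirty and $U_q(w)=\emptyset$.

By the choice of $q$, we have $U_{q^-}(w)\ne\emptyset$. As $q^-$ and $q$ differ only at $x$, this gives $x\in U_{q^-}(w)\subseteq U_p(w)$. Thus both $w[f_x]-1$ and $w[f_x]$ lie in $I_x(q_x-1)$, which proves the statement about the first $q_x-1$ bits.

If $b=0$, then $\min I_x(q_x-1)<w[f_x]\le\min I_x(q_x)$, so $I_x(q_x)$ is the upper half of $I_x(q_x-1)$. If $b=1$, then $\max I_x(q_x)<w[f_x]\le\max I_x(q_x-1)$, so it is the lower half. Hence bit $q_x$ equals $1-b$. $\blacksquare$

The encoder records the instruction $(h,x,b,p_x)$. It computes $U=U_p(w)$ and sets $p_y\leftarrow q_y$ for all $y\in U$. The $h$ new bits of $\theta_x$ are omitted, and the new bits of the other tests in $U$ are stored. By (1), at most $(\delta-1)h$ bits are stored.

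*Step 2: Activating a feature.* Since $w$ is dirty and $P$ is perfect, some inactive test has outcome $1$ on $w$. Its feature $f$ belongs to $\operatorname{supp}(w)$, and the encoder records the rank of $f$ in this support. Let $x_1,\dots,x_z$ be the tests of $X$ on $f$, sorted by increasing threshold. By (I1), all of them are inactive.

For $2\le j\le z$, record the first position $\ell_j$ at which $\theta_{x_{j-1}}$ and $\theta_{x_j}$ differ. At this position, $\theta_{x_j}$ has a $1$. Let $\ell_1=\ell_{z+1}=0$, and activate the tests in order with $p_{x_j}=\max(\ell_j,\ell_{j+1})$. The pointers of $x_{j-1}$ and $x_j$ are both at least $\ell_j$, so the interval of $x_{j-1}$ lies strictly to the left of the interval of $x_j$. Both invariants are thus preserved.

The first $\ell_j$ bits of $\theta_{x_j}$ are omitted, and the remaining bits up to its pointer are stored. This omits $\sum_{j=1}^z\ell_j$ bits and stores at most $\sum_{j=1}^z\ell_{j+1}=\sum_{j=1}^z\ell_j$ bits.

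*Step 3: Completing the thresholds.* Now $A=X$. While some pointer is smaller than $L$, the encoder picks the first test $x$ with the smallest pointer. Let $Y=U_p(c_x)\setminus\{x\}$. The encoder omits the remaining $u_x=L-p_x$ bits of $\theta_x$ and stores all remaining bits of the tests in $Y$. It then sets the pointers of $Y\cup\{x\}$ to $L$. Each test $y$ that is never picked gets $u_y=0$.

No $y\in Y$ lies on feature $f_x$. Otherwise, $\theta_x=c_x[f_x]-1$ would belong to $I_y(p_y)$, contradicting (I2). Since $f_x\in\operatorname{supp}(c_x)$, statement (1) gives $|Y|\le\delta-1$. By the choice of $x$, each test in $Y$ has at most $u_x$ remaining bits. So at most $(\delta-1)u_x$ bits are stored.

*Step 4: Assembling the code.* Each of the $|X|\cdot L$ threshold bits has been marked exactly once. Since $\delta\ge2$, every operation stores at most $\delta-1$ times as many bits as it omits. Hence at most $(1-1/\delta)sL$ bits are stored. We list them row by row and pad the list to obtain (C4).

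The encoder did not use the names of the vertices. We may therefore number the split vertices so that vertices with the same test are consecutive and the tests appear in order of activation. This gives (C1), with one block per round. The recorded data form (C2) and (C3). In the resulting table, the blank cells are exactly the omitted bits, and all other cells hold the correct bits.

*Step 5: The decoder follows the rounds.* We show by induction that, before each round, the decoder has the same active tests, features and pointers as the encoder, that all filled cells are correct, and that $\operatorname{known}(y)\ge p_y$ for every active $y$. This holds initially.

For a direct instruction, Line 2(a) finds the encoder's example $w$, because the decoder knows the outcomes of all active tests on every example with $U_p(w)=\emptyset$.

Now consider an instruction $(h,x,b,a)$. The decoder computes the same vector $q$ as the encoder, but it probes with a vector $k$ that satisfies $p\le k\le q$ coordinatewise. Because $k\le q$, every candidate for $(k,x,b)$ is a candidate for $(q,x,b)$. Moreover, the encoder's example $w$ is still a candidate for $(k,x,b)$. To see this, let $y\ne x$ be active.

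- If $y\notin U_p(w)$, then $y\notin U_k(w)$ because $k_y\ge p_y$.
- If $y\in U_p(w)$, then bits $p_y+1,\dots,q_y$ of $\theta_y$ were stored in this round. Hence $k_y=q_y$ and $y\notin U_k(w)$.

Thus $w$ is the first element of the encoder's candidate set, and it belongs to the decoder's candidate set, which is a subset. So the decoder's probe also returns $w$. By Claim 3.7, Line 2(b) fills the $h$ cells correctly. It then computes the same set $U$ as the encoder and makes the same pointer updates. This is why the code does not need to specify $U$.

Line 2(c) now finds the correct feature. By induction on $j$, the first $p_{x_{j-1}}\ge\ell_j$ cells of row $x_{j-1}$ are known when $x_j$ is handled. So the omitted prefix of $\theta_{x_j}$ is restored correctly. This completes the induction.

*Step 6: The decoder completes the thresholds.* In Step 3, a pointer changes only by jumping to $L$. Hence Line 3 handles the picked tests in the same order as the encoder. Suppose that all tests picked before $x$ have been restored, and let $p$ be the encoder's pointer vector at the time when it picks $x$.

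The decoder's vector $k$ satisfies $k\ge p$, since all bits marked so far were stored or have been restored. Also, $k_y=L$ for all $y\in U_p(c_x)\setminus\{x\}$, since the remaining bits of these tests were stored. By (T2), $c_x$ is therefore a candidate for $(k,x,0)$.

Since $A=X$ and $P$ is perfect, every candidate has outcome $1$ on $x$. So its value in $f_x$ is at least $\theta_x+1=c_x[f_x]$. The probe thus returns an example with value exactly $\theta_x+1$, and Line 3 restores $\theta_x$. After the last such test, the decoder returns $P$. $\square$

*Proof of Lemma 3.1.* Every BDD returned by $\mathtt{CodeBDD}$ has size at most $s$ and has been checked to be perfect. Conversely, if a perfect BDD of size at most $s$ exists, then Lemma 3.5 gives a tight one. By Lemma 3.6, it is decoded from some code. $\square$

### 3.2. Extensions of $\mathtt{CodeBDD}$ to Related Problems

Trying $s=1,2,\dots$ yields a minimum-size perfect BDD within the bound of Theorem 3.2, where $s$ is the optimal size. Also, the proofs use $\delta$ only to bound the supports. We may therefore replace it by any integer $\rho\ge2$ such that every example differs from $e_0$ in at most $\rho$ dimensions.

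**Corollary 3.8.** *For $\delta\ge2$,* BOUNDED-SIZE OBDD *can be solved within the bound of Theorem 3.2, with a larger constant $c$.*

*Proof.* Among the minimum-size perfect OBDDs, choose one with the largest sum of thresholds. Bypassing vertices preserves the order, so (T1) holds. Call $x\in X$ *blocked* if $(f_x,\theta_x+1)\in X$. Replacing a test by an unused one leaves the BDD ordered, as we can swap the two tests in the order. Hence the proof of Lemma 3.5 gives a critical example for every test that is not blocked.

Let $x$ be blocked. After the last round, $\theta_x+1$ lies in the interval of another test on $f_x$. By (I2), we have $\theta_x=\max I_x(p_x)$, so all remaining bits of $\theta_x$ are $1$. Before Step 3, the encoder omits these bits, records their number as $u_x$, and sets $p_x=L$.

The code marks the blocked tests, which multiplies the number of codes by at most $2^s$. The decoder fills their suffixes with ones before Line 3 and skips them in Line 3. Steps 3 and 6 then use (T2) only for tests that are not blocked.

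Finally, we accept a decoded BDD only if it is ordered. This holds exactly if its arcs induce an acyclic digraph on its distinct tests, which can be checked in $\mathcal O(s^2)$ time. $\square$

**Corollary 3.9.** *For $\delta\ge2$,* ERROR BSBDD *can be solved within the bound of Theorem 3.2 multiplied by $(t+1)^{4s+1}$.*

*Proof.* We check the BDDs of size zero directly, and we may assume $|\Sigma|\le s+1+t$. Suppose that a solution exists, and let $E^*$ be the set of examples that it classifies correctly. The proofs of Lemmas 3.5 and 3.6 apply to $E^*$ with the features and tests of $E$. So some code yields a solution when it is decoded on $E^*$.

Each of the at most $2s$ searches of the decoder returns the first example, in a specified order, that satisfies a condition not involving other examples. Since $|E\setminus E^*|\le t$, the result on $E^*$ is among the first $t+1$ qualifying examples of $E$. We add its position to the code and find it by linear-time selection. This multiplies the number of codes by at most $(t+1)^{2s}$.

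The additional classes multiply the bound for (C1) by at most $(t+1)^{2s+1}$. We accept any decoded BDD that makes at most $t$ errors. $\square$

## 4. Tightness of the Coding Lemma

By Lemma 3.6, at most $\mathcal O(s^3\delta D^{1-1/\delta}\log^3D)^s$ BDDs of size at most $s$ are tight, up to isomorphism, and $\mathtt{Decode}$ produces all of them. We now show that the exponent of $D$ in this count cannot be lowered. The construction is an ordered analogue of the disjoint parity constraints that show the tightness of the Satisfiability Coding Lemma (Paturi et al., 1999).

**Theorem 4.1.** *Let $\delta\ge2$, $m\ge1$ and $M\ge\delta$ be integers, and let $s=m\delta$ and $D=mM+1$. There is a two-class data set with $\delta$ dimensions, domain size $D$ and at most $2sD^{\delta-1}$ examples whose smallest perfect BDDs have size $s$. For a suitable reference example, it has at least*
$$\Big(\frac{D-1}{s}\Big)^{(1-1/\delta)s}$$
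*pairwise non-isomorphic tight BDDs of size $s$.*

*Proof.* **Construction.** Let $\mathbf 1_j$ be the $j$th unit vector. For each $i\in[m]$, let $o_i$ be the vector whose $\delta$ coordinates all equal $(i-1)M$. We add $o_i$ with class $(i-1)\bmod2$. For each nonnegative integer vector $v$ with coordinate sum $M$, we add $o_i+v$ with class $i\bmod2$.

Comparing coordinate sums shows that no point is added twice. There are at most $m(1+(M+1)^{\delta-1})\le2sD^{\delta-1}$ examples, and each dimension contains exactly the values $0,\dots,mM$. We take $e_0=o_1$, so the nonzero features coincide with the dimensions.

**Size.** The examples $o_i$ and $o_i+M\mathbf 1_j$ have different classes. They are separated only by tests $(j,\theta)$ with $(i-1)M\le\theta<iM$. These $m\delta$ sets of tests are disjoint, so every perfect BDD has size at least $s$.

**Tight BDDs.** For each $i\in[m]$, choose a nonnegative integer vector $a_i$ with coordinate sum $M-1$. The tests of *level* $i$ are $(j,(i-1)M+a_i[j])$ for $j\in[\delta]$. Arrange all $s$ tests on one path of $0$-arcs, by decreasing level, and let the path end in the leaf of class $0$. The $1$-arcs of level $i$ lead to the leaf of class $i\bmod2$.

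The examples $o_i$ and $o_i+v$ have outcome $0$ on all tests above level $i$ and outcome $1$ on all tests below level $i$. Such an example thus receives class $i\bmod2$ if some test of level $i$ has outcome $1$, and class $(i-1)\bmod2$ otherwise. For $o_i$, all outcomes on level $i$ are $0$. For $o_i+v$, some $v[j]$ exceeds $a_i[j]$, because $v$ has the larger coordinate sum. So the BDD is perfect. It has minimum size and hence satisfies (T1).

The example $o_i+a_i+\mathbf 1_j$ exceeds the threshold of the $j$th test of level $i$ by exactly one, and it has outcome $0$ on the other tests of this level. It is therefore critical for that test, which proves (T2).

Different choices of $a_1,\dots,a_m$ give different sets of tests. Their number is
$$\binom{M+\delta-2}{\delta-1}^m\ge\Big(\frac M\delta\Big)^{(\delta-1)m}=\Big(\frac{D-1}{s}\Big)^{(1-1/\delta)s}.\qquad\square$$

## 5. Conclusion

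We reduced the exponent of the domain size in the running time for BSBDD from $s$ to $(1-1/\delta)s$, while the dependence on $s$ and $\delta$ remains $(s\delta)^{\mathcal O(s)}$. The gain is asymptotic and concerns large domains. We have not implemented the algorithm.

Two questions remain open. First, can the extra factor $s\log^3D$ in the base be removed? Second, can a single optimal BDD be found with a smaller exponent of $D$? By Theorem 4.1, such an algorithm would have to avoid listing all tight BDDs.
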